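# Equivariant High Breakdown Regression in Subexponential Time from Nearly Linear Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

With $p$ predictors, elemental resampling needs about $2^p$ trial fits to withstand contamination of nearly half of the cases. This paper shows that the exponential cost can be avoided once the sample size $n$ is slightly more than linear in $p$. Let $d=p+1$ be large and let $n\ge d\exp\{(\log\log d)^A\}$, where $A$ is an absolute constant. A randomized regression, scale and affine equivariant estimator is computed from rational data in a number of real arithmetic operations that is $2^{o(p)}$ times a polynomial in the input length. With probability 0.99 over a seed drawn once, it has the maximal breakdown value and the exact fit property at all rational clean data in general position. The constants are far too large for practical use.

**KEY WORDS:** Breakdown Value; Elemental Sets; Exact Fit; LMS; RANSAC.

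## 1. INTRODUCTION

How much computing does a high breakdown regression estimator require? Huber and Ronchetti (2009) doubt that such estimators can be computed outside of small problems. Olive and Hawkins (2011) respond with a fast estimator that is consistent and high breakdown. Its protection comes from a fit to the cases whose responses are nearest the median response, and that fit is not regression equivariant. This paper studies the cost when equivariance is kept.

Write the model as $Y_i=x_i^T\beta+e_i$ for $i=1,\dots,n$, with $\beta\in\mathbb R^p$, and let $r_i(b)=Y_i-x_i^Tb$. Cases are in *general position* if any $p$ of their predictor vectors are linearly independent. The *breakdown value* is the least fraction of cases whose replacement can make the estimate unbounded. An estimator is *equivariant* if changing $(X,Y)$ to $(XH,cY+Xb)$, with $H$ nonsingular and $c\ne0$, changes $\hat\beta$ to $H^{-1}(c\hat\beta+b)$.

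No equivariant estimator has breakdown value above $(\lfloor (n-p)/2\rfloor+1)/n$ (Rousseeuw and Leroy 1987, ch. 3). The bound is attained by the least median of squares (LMS) estimator, which minimizes the $c_n$th smallest squared residual $Q(b)$, where $c_n=\lfloor(n+p+1)/2\rfloor$.

LMS is NP-hard to compute (Bernholt 2006), so software minimizes a criterion over a list of trial fits called *attractors*. A fixed number of elemental starts gives zero breakdown (Hawkins and Olive 2002). About $2^p$ are needed to find one clean elemental set. The same count governs RANSAC (Fischler and Bolles 1981) and information set decoding (Prange 1962).

Faster methods assume more. For a hyperplane, Hardt and Moitra (2013) allow an outlier fraction of about $1/p$. Klivans, Kothari and Meka (2018) need certifiable moment bounds, and Chen, Koehler, Moitra and Yau (2021) need the corrupted responses to occur at random positions. For arbitrary outliers, general position alone, and $n$ polynomial in $p$, no $2^{o(p)}$ algorithm appears to have been published. One is given here for every $n$ above a threshold of size $p^{1+o(1)}$.

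The method reweights the cases so that the clean share rises in small steps. Each step succeeds with a probability much larger than that of guessing the outliers. Related ideas appear in other problems. Lovett (2016) and Hunter, Milojević, Sudakov and Tomon (2024) find large zero submatrices in low rank matrices with restricted entries. Alman, Patel and Servedio (2026) combine rescaling with a lucky Gaussian guess to learn functions of halfspaces from labeled data. Here there are no labels, the outliers may have any number of different magnitudes, and the sample is small.

Section 2 defines the estimator and reduces its theory to a reweighting theorem. Section 3 shows how to learn residuals of bounded size. Section 4 removes outliers of arbitrary size from a subsample. Section 5 combines these tools.

## 2. THE ESTIMATOR AND ITS THEORY

All data, including replacement cases, are rational. Operations are counted on a machine with exact real arithmetic, elementary functions, eigendecompositions, and uniform and normal random numbers. Let $d=p+1$. The letters $C$ and $c$ denote positive absolute constants whose values may change.

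**Theorem 1.** There are absolute constants $A$ and $d_0$ such that the following holds. Suppose $d\ge d_0$ and $n\ge d\exp\{(\log\log d)^A\}$, and put
$$L=\min\{\log(n/d),\,d\}^{1/A}.$$
There is an estimator, depending on a random seed and defined whenever $X$ has rank $p$, with these properties.

i) It uses $\exp(Cp/L)$ times a polynomial in the input length many operations.

ii) It is equivariant for every seed.

iii) With probability at least 0.99, the seed is such that both of the following hold for every clean data set in general position. The breakdown value is $(\lfloor(n-p)/2\rfloor+1)/n$. If the clean data satisfy $Y=X\beta$ and at most $\lfloor(n-p)/2\rfloor$ cases are replaced, then $\hat\beta=\beta$.

Since $L\ge\log\log d$, the factor in i) is $2^{o(p)}$. If $n\ge p^{1+a}$ for a fixed $a>0$, it is $\exp\{O(p/(\log p)^{1/A})\}$. The attractors come from the next theorem.

**Theorem 2.** There are absolute constants $A$ and $d_0$ such that the following holds. Let $d\ge d_0$, $\log\log d\le L\le d^{1/A}$ and $n\ge d\exp(L^A)$. Let $z_1,\dots,z_n\in\mathbb Q^d$ have total bit length $B$, with any $d$ of them linearly independent. A randomized procedure with $B^C$ operations outputs a probability vector $\mu$ with this property. For any $v$, $\sigma\ge0$ and $I$ such that $|I|\ge n/2$ and $|z_i^Tv|\le\sigma$ on $I$, with probability at least $\exp(-Cd/L)$,
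$$\mu(I)\ge\tfrac12,\qquad \mu\{i:|z_i^Tv|>d\sigma\}\le 1/L,\qquad \max_i\mu_i\le 1/(dL).$$

The estimator is defined as follows. If $Y$ is in the column space of $X$, return the exact solution. Otherwise let $Z$ be the reduced column echelon form of $[X\ Y]$, with rows $z_i$ and bit length $B\ge n$. Add $\xi(1,i,\dots,i^{d-1})$ to row $i$, where $\xi=2^{-B^C}$. Each maximal minor is then a polynomial in $\xi$ whose leading coefficient is a Vandermonde determinant, so it is nonzero for large $C$.

Apply Theorem 2 to the perturbed rows and draw $8d$ indices from $\mu$. If their original predictors have rank $p$, the least squares (OLS) fit to these cases is an attractor. Repeat this $\lceil B\exp(Cd/L)\rceil$ times, with $C$ large. Append the full OLS fit, and return the first attractor that minimizes $Q$.

**Proof of Theorem 1.** Part i) is immediate. The matrix $Z$ depends only on the column space of $[X\ Y]$. Hence the index sets are invariant, and ii) follows.

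For iii), let $|I|\ge c_n$ and suppose that the first $p$ rows of $Z$ in $I$ are independent. Let $v_I\neq0$ be orthogonal to them. It can be taken to be integral with polynomial bit length. So the perturbation changes each $z_i^Tv_I$ by less than $1/(d+1)$ times the least nonzero $|z_j^Tv_I|$.

By Theorem 2, one repetition has probability at least $\exp(-Cd/L)$ of giving an index set $J$ that contains $p$ distinct members of $I$ and satisfies
$$\max_J|z_i^Tv_I|\le(d+1)\max_I|z_i^Tv_I|.\tag{1}$$
All repetitions fail with probability at most $e^{-10B}$. There are at most $4^B$ pairs $(Z,I)$ with bit length $B$. Thus, with probability at least 0.99, one seed succeeds for every pair.

Fix such a seed, replace at most $n-c_n$ clean cases, and let $I$ index the others. Let $\beta_I$ be the exact fit to the first $p$ cases of $I$, and put $\sigma_I=\max_I|r_i(\beta_I)|$. If $Y$ is in the column space of $X$, then $\hat\beta=\beta_I$.

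Otherwise the residual vector of $\beta_I$ is proportional to $Zv_I$. By (1) and general position, the attractor from $J$ is within $K_1\sigma_I$ of $\beta_I$, where the $K_j$ depend only on the clean data. Hence $Q(\hat\beta)\le K_2\sigma_I^2$. At least $2c_n-n\ge p$ of the $c_n$ smallest absolute residuals of $\hat\beta$ belong to $I$. Therefore $|\hat\beta-\beta_I|\le K_3\sigma_I$. There are finitely many $I$, so $\hat\beta$ is bounded. If the clean data fit exactly, then $\sigma_I=0$. $\square$

The rest of the paper proves Theorem 2. Take $A$ and then $d_0$ sufficiently large, so that $L$ is large as well. Put
$$\varepsilon=L^{-4000}.$$

An object is *known* if the procedure has computed it. The objects $v$, $\sigma$ and $I$ are used only in the analysis. A step has *cost* $\kappa$ if, given the past, it produces the stated outcome with probability at least $e^{-\kappa}$. If the costs along every successful history sum to at most $\kappa$, then the whole procedure has cost $\kappa$. Runs that exceed the operation bound are stopped.

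Guessing among $m$ possibilities costs $\log m$. Guessing a multiset of $q$ items out of $N$ costs $O(1+q\log(2+N/q))$. A change of measure will also be used. Let $\mathsf P$ be the law of the procedure's random choices, and let an *ideal law* $\mathsf Q$ give some event probability at least $1/2$. By the data processing inequality, the event has cost at most
$$2\,\mathrm{KL}(\mathsf Q\,\|\,\mathsf P)+2.\tag{2}$$

## 3. LEARNING RESIDUALS THAT ARE NOT NORMAL

After a suitable random reweighting, a linear function of moderate norm can be learned cheaply, up to a remainder that behaves like independent normal noise. If many residuals are nearly zero, that remainder must be small. The reweighting is a discrete relative of stochastic localization (Eldan 2013). The vector $\Psi$ below is a Stein discrepancy of the kind used by Blanchard et al. (2006).

**Lemma 1.** Let $C\le M\le d^c$, and let $\nu$ be a known distribution on finitely many vectors $a\in\mathbb R^d$ with $|a|^2\le Md$. One can generate a random distribution $\nu'$, called a *piece*, whose mean is $\nu$ and which satisfies $\nu'\le\exp(M^C)\nu$. With probability at least $1-1/M$, the piece has the following property, where $E'$ denotes expectation under $\nu'$.

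Let $t=t_0+a^Tw$, where the function $t_0$ is known, $w$ is unknown, and $|w|^2+E'(a^Tw)^2\le M$. At cost $d/M$ one obtains a known function $t_1$ such that $t_2=t-t_1$ and $s^2=E't_2^2$ satisfy either $s\le1/M$ or
$$\nu'(|t|\le s/200)\le\tfrac15\quad\text{and}\quad \nu'(|t_2|\ge\tfrac12)\le Cs^4.\tag{3}$$

**Proof.** Let $J$ be an absolute constant fixed below. Put
$$m=d/M^3,\quad \theta_0=M^{-2},\quad \zeta=M^{-6J-13},\quad T=\lceil80M/\zeta^2\rceil,\quad \gamma=1/(TM^2).$$

*The piece.* For the current distribution, let $V=E'aa^T$, $b=(I+V)^{-1/2}a$ and $\tilde V=E'bb^T\preceq I$. Call the distribution *regular* if
$$\|E'[(f-E'f)bb^T]\|_F^2\le\gamma d\quad\text{for every real function } f \text{ with } |f|\le1.\tag{4}$$
The left side is a positive semidefinite quadratic form in $f$. Such a form can be maximized over a cube within the factor $2/\pi$ by semidefinite programming and random rounding (Nesterov 1998). Repetition gives the factor $1/2$ except with probability $e^{-d}$.

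While this search finds an $f$ with value above $\gamma d/2$, multiply the distribution by $1\pm(f-E'f)/2$, with a fair random sign. This preserves the mean. It replaces $V$ by $V\pm\Delta$, and with $\tilde\Delta=(I+V)^{-1/2}\Delta(I+V)^{-1/2}$ the expected change in $\log\det(I+V)$ is
$$\tfrac12\log\det(I-\tilde\Delta^2)\le-\gamma d/16.$$
This potential lies in $[0,d\log(1+M)]$. Stop after at most $M^2/\gamma$ splits. By Markov's inequality, the piece is regular with probability at least $1-1/M$.

*Estimating a discrepancy.* Fix a regular piece and use the coordinates $b$. Start with $t_1=t_0$ and $t_2=b^Tw$, where now $|w|^2\le M$. We will repeatedly move known linear functions from $t_2$ to $t_1$, and $w$ will denote the current coefficient of $t_2$. Assume $|w|^2\le4M$.

A *cell* is the whole space or a set $D=\{t_1\in[l,r)\}$ with $l,r\in d^{-1}\mathbb Z\cap[-d,d]$. For a cell $D$ and $|\theta|\le\theta_0$, define
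$$\phi_D(\theta)=E'[1_De^{i\theta t_2}],\qquad \Psi=E'[1_De^{i\theta t_2}b]-i\theta\phi_D(\theta)\tilde Vw.$$
Suppose $y\sim N(w,I/m)$, and put
$$\xi=1_D\exp\{i\theta b^Ty+\theta^2|b|^2/(2m)\},\qquad H(y)=E'[\xi b]-i\theta\phi_D(\theta)\tilde Vy.$$
Then $|\xi|\le2$, and $H(y)$ has mean $\Psi$. Its Jacobian is $i\theta(E'[\xi bb^T]-\phi_D\tilde V)$.

By the Gaussian Poincaré inequality, $E'\xi$ has variance at most $4\theta^2/m$. Apply that inequality to $H$, using (4) for the real and imaginary parts of $\xi$. This gives
$$E_y|H-\Psi|^2\le\frac{\theta^2}{m}\Big(16\gamma d+\frac{8d\theta^2}{m}\Big)\le16\gamma+\frac8d.\tag{5}$$
If $\phi_D(\theta)$ in $H$ is replaced by an approximation within $1/d$, the error is still $O(\gamma+1/d)$.

*The ideal process.* Look for a cell and a $\theta\in d^{-1}\mathbb Z\cap[-\theta_0,\theta_0]$ with $|\Psi^Tw|>\zeta$, and stop if there is none. Otherwise some $\psi\in\{\pm\mathrm{Re}\,\Psi,\pm\mathrm{Im}\,\Psi\}$ has $\psi^Tw\ge\zeta/2$. Also $|\psi|\le2$. Draw $h\sim N(\psi,I/d)$, subtract $\zeta h/10$ from $w$, and add $\zeta b^Th/10$ to $t_1$.

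Each step lowers $|w|^2$ by at least $\zeta^2/20$ in expectation. Declare failure after $T$ steps or when $|w|^2>4M$. Each kind of failure has probability at most $1/4$.

The actual procedure draws one vector $y\sim N(0,I/m)$. At each step it guesses whether to stop, and it guesses $D$, $\theta$, the choice of $\psi$, and $\phi_D(\theta)$ to within $1/d$. It draws $h$ with the corresponding part of $H(y)$ in place of $\psi$, and subtracts $\zeta h/10$ from $y$.

In the ideal law, let $y$ be the initial $w$ plus $N(0,I/m)$ noise that is independent of the ideal process. Then (5) applies at every step. By the chain rule, the divergence is at most $mM/2+CT(\gamma d+\log d)$. So by (2), successful stopping costs at most $d/M$.

*Consequences of stopping.* We have $|\Psi^Tw|=|\phi_D'(\theta)+\theta s^2\phi_D(\theta)|$. This is $12M$-Lipschitz in $\theta$, so it is at most $2\zeta$ on $[-\theta_0,\theta_0]$. Integration gives
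$$|\phi_D(\theta)-\nu'(D)e^{-\theta^2s^2/2}|\le\zeta\qquad(|\theta|\le\theta_0).\tag{6}$$

Suppose $s>1/M$. Put $\kappa=1/200$, and let $g$ be standard normal. For each $r\in\kappa\mathbb Z\cap[-13,13]$ there is a polynomial $P_r$ with $P_r\ge1$ on $[r-3\kappa,r+3\kappa]$ and $EP_r(g)^2\le1/20$. This follows by approximating a bump function in the norm $\sup_y|f(y)|e^{-y^2/8}$, using the weighted Weierstrass theorem. Let $J$ be the largest degree.

The event $|t_2|>10s$ has mass at most $1/100$. Outside it, $|t|\le\kappa s$ implies $|t_1|\le11s$. Cover this range by $O(1)$ disjoint cells of length at most $\kappa s$. For each such cell $D$ there is an $r$ such that $|t|\le\kappa s$ forces $|t_2/s-r|\le2\kappa$ on $D$.

Take $\theta=\theta_0/(2J)$ and $y'=\sin(\theta t_2)/(\theta s)$. Since $\theta s$ is small, these points have $P_r(y')^2\ge1$. Now $P_r(y')^2$ is a trigonometric polynomial in $t_2$. Its frequencies are at most $\theta_0$, and its absolute coefficients sum to $O(M^{6J})$. By (6),
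$$E'[1_DP_r(y')^2]\le\nu'(D)\,EP_r\Big(\frac{\sin\theta sg}{\theta s}\Big)^2+O(M^{-13})\le\frac{\nu'(D)}{10}+O(M^{-13}).$$
Summing over the cells proves the first part of (3).

For the second part, let $\omega(u)$ be the average of $1-\cos\theta u$ over $0\le\theta\le\theta_0/2$. Then $0\le\omega(u)\le\theta_0^2u^2$, and $\omega(u)\ge c\theta_0^2$ when $|u|\ge1/2$. By (6), $E'\omega(t_2)^2\le3\theta_0^4s^4+4\zeta\le4\theta_0^4s^4$. Markov's inequality finishes the proof. $\square$

## 4. PEELING OUTLIERS OF ALL SIZES

Lemma 1 needs coordinates in which the unknown coefficient has moderate norm. Huge outliers prevent this, and each layer of them can mask the next. This section removes such layers from a subsample at a cost that is small compared with guessing them.

Let $a_1,\dots,a_N\in\mathbb R^d$ be known. For $R\subseteq[N]$, put $S_R=N^{-1}\sum_Ra_ia_i^T$ and $\|u\|_R^2=u^TS_Ru$. Use the same notation for a weight vector in place of $R$. For a matrix $F$, let $\|F\|_R=\max_{|y|=1}\|Fy\|_R$.

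**Lemma 2.** Let $N=\lceil dL^3\rceil$. Suppose $[N]$ has an unknown partition into $G$ and $E$, where $|E|\le C\varepsilon^2N$ and $S_G$ is nonsingular. Suppose an unknown $v$ has $\|v\|_G\le1$. Let $\mathcal U$ be a known subspace of codimension at most $k_0=\varepsilon^3L^2d$ on which
$$\|u\|_E\le10^{-4}\|u\|_{[N]}.$$
Then at cost $O(\varepsilon^2d/L)$ one obtains a set $R\supseteq G$ and a vector $v_1$ with $\|v-v_1\|_R\le13$. The operation count is polynomial in $N$ and $\log\max_u(\|u\|_{[N]}/\|u\|_G)$.

**Proof.** Start with $R=[N]$. On a successful run only members of $E$ are deleted. Put $P=L\log d$, so that $\log P\le2L$.

Naming one index costs about $\log d$, which is too much to pay $k_0$ times. The proof therefore makes two passes. The first names indices only in large batches or when many choices are acceptable. It leaves so few directions that the second pass can name indices singly.

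For a subspace $\mathcal W\supseteq\mathcal U$, define quadratic forms on $\mathbb R^d/\mathcal W$ by
$$\Sigma_R(u)=\min_{y\in\mathcal W}\|u-y\|_R^2,\qquad \Gamma=\Sigma_G\preceq\Sigma_R.$$
The same symbols denote their matrices. Let $u^*$ be the member of $u+\mathcal W$ with the least $G$-norm. When $\mathcal W=\mathcal U$, splitting $u$ into its least squares residual on $R$ and a member of $\mathcal U$ gives
$$\|u\|_R\le3\Sigma_R(u)^{1/2}+2\|u\|_G.\tag{7}$$

*Step 1: inner products over $G$.* This step uses the spectral constraint of Chen et al. (2021). Let the columns of $U$ be an $S_{[N]}$-orthonormal basis of $\mathcal U$. Given a matrix $F$, minimize $\|F\|_{1-w}$ over $w\in[0,1]^N$ subject to $\|U\|_w\le10^{-4}$. This is a semidefinite program, and a solution within a factor of 2 suffices. The indicator of $E$ is feasible, so $\|F\|_{1-w}\le2\|F\|_G$.

Put $\hat g(F)=U^TS_{1-w}F$. Since $S_{1-w}-S_G=S_{(1-w)1_E}-S_{w1_G}$, the Cauchy–Schwarz inequality gives
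$$\|\hat g(F)-U^TS_GF\|\le10^{-3}\|F\|_G.\tag{8}$$

Take $\mathcal W=\mathcal U$ and write $u=u^*+Ub$. The update $u\leftarrow u-U\hat g(u)$ leaves a coefficient of length at most $0.002|b|+0.001\,\Gamma(u)^{1/2}$. Iteration yields, at no cost, a vector
$$\tilde u\in u+\mathcal U\quad\text{with}\quad\|\tilde u\|_G\le2\Gamma(u)^{1/2}.\tag{9}$$

*Step 2: two moves.* Fix a known $\mathcal W$ of codimension $k$ and a small $\eta$ such that $\|y\|_G^2\ge9\eta\|y\|_R^2$ on $\mathcal W$. This condition persists as $R$ shrinks. The vector $u^*$ differs from the residual on $R$ by a member of $\mathcal W$ with squared $G$-norm at most $\Sigma_R(u)$. Hence
$$\eta\|u^*\|_R^2\le\Sigma_R(u)\le\|u^*\|_R^2.\tag{10}$$

Call $u\notin\mathcal W$ *pure* if $\Gamma(u)\le\eta^2\Sigma_R(u)$. Steps 3 and 5 show how to use a pure vector, known up to a scalar, to delete one member of $E\cap R$. A *move* supplies pure vectors for a run of deletions. The procedure ends the run with probability $\eta$ after each deletion. Thus ending at the right time costs $O(\eta)$ per deletion and $\log(1/\eta)$ per move.

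Let $\rho_i^Tu$ be $N^{-1/2}$ times the value at $i$ of the residual of $u$ on $R$, so that $\Sigma_R=\sum_R\rho_i\rho_i^T$. Define
$$h_i=\rho_i^T\Sigma_R^{-1}\rho_i\le1,\qquad \gamma_i=\Gamma(\Sigma_R^{-1}\rho_i),\qquad \Phi(R)=\mathrm{tr}(\Gamma\Sigma_R^{-1})\le k.$$
Write $h(T)=\sum_Th_i$. Call $i\in E\cap R$ a *start* if $h_i>0$ and $\gamma_i\le\eta^2h_i/4$.

For $T\subseteq E\cap R$, we have $\Sigma_{R\setminus T}\preceq\Sigma_R-\sum_T\rho_i\rho_i^T$. Taking inverses gives $\Phi(R\setminus T)-\Phi(R)\ge\sum_T\gamma_i$. Therefore
$$h(T)\le\#\{\text{starts}\}+4\eta^{-2}\{\Phi(R\setminus T)-\Phi(R)\}.\tag{11}$$

A *tracking move* guesses a start $i$ and holds $\rho=\rho_i$ fixed. At each subsequent set $R'$ it uses $u=\Sigma_{R'}^{-1}\rho$, until $u$ is no longer pure. This happens by the time $R'=G$.

Let $\Delta=\Sigma_{R'}^{-1}-\Sigma_R^{-1}\succeq0$. Both $h_i$ and $\rho^T\Delta\rho$ are at most $\Sigma_{R'}(u)$. Also $\Gamma(\Delta\rho)\le\mathrm{tr}(\Gamma\Delta)\,\rho^T\Delta\rho$. Thus
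$$\Gamma(u)^{1/2}\le\big[\eta/2+\{\Phi(R')-\Phi(R)\}^{1/2}\big]\,\Sigma_{R'}(u)^{1/2}.$$
Each tracking move therefore raises $\Phi$ by at least $\eta^2/4$, and there are at most $4k/\eta^2$ such moves.

A *sampling move* has an unknown target $u^*$, whose *energy* $e=\|u^*\|_R^2>0$ must satisfy
$$\Gamma(u^*)\le\eta^4e.\tag{12}$$
Choose $T\subseteq E\cap R$ to minimize $h(T)$ subject to $\|u^*\|_{R\setminus T}^2\le\eta^4e$. With $t_i=N^{-1/2}a_i^Tu^*$, we have $u^*=\sum_Rt_i\Sigma_R^{-1}\rho_i$ in the quotient space.

The terms outside $T$ have a sum of $\Sigma_R$-norm at most $\eta^2\sqrt e$. The sum over $T$ is $W$ times a convex combination of the unit vectors $\pm\Sigma_R^{-1}\rho_i/\sqrt{h_i}$, where $W^2\le e\,h(T)$. With (10), this shows that $h(T)\ge\eta/2$.

Sample $q\ge h(T)/\eta^4$ terms from the convex combination, as in Maurey's argument (Pisier 1981). The mean squared error is at most $W^2/q$. So some signed multiset of size $q$ determines, up to a scalar, a vector $u$ with $\Sigma_R(u-u^*)\le4\eta^4e$.

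Guess this multiset, and use $u$ until the energy of the target has been halved. Until then, $\Gamma(u)\le9\eta^4e$ and, by (10), $\Sigma_{R'}(u)\ge\eta e/4$. Hence $u$ is pure.

*Step 3: the first pass.* Take
$$\mathcal W=\mathcal U,\quad \eta=L^{-4},\quad k_1=\lceil dP^{-20000}\rceil,\quad k_2=Ck_1\log N.$$
To delete with a pure $u$, compute (9) and draw $i\in R$ with probability proportional to $(a_i^T\tilde u)^2$. This index is in $G$ with probability at most $4\eta^2$. All deletions together therefore cost $O(\eta|E|)=O(\varepsilon^2d/L)$.

Whenever there are at least $k_1$ starts, make a tracking move. A uniform index is then a start with probability at least $k_1/N$, so the move costs $O(L)$.

Otherwise make a sampling move on the current target, with $q=\max\{k_1,\lceil h(T)/\eta^4\rceil\}$. This costs $O(qL)$. If there is no current target, consider the eigenvalues of $\Gamma$ relative to $\Sigma_R$ that are at most $P^{-300}$. End the pass if there are fewer than $k_2$ of them.

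If there are at least $k_2$, a Gaussian vector in their eigenspace shows that it contains a nonzero $u$ with
$$(\rho_i^Tu)^2\le h_i\Sigma_R(u)/(8k_1)\quad\text{for all } i\in R.$$
Take $u^*$ as the new target. On $E\cap R$, it differs from the residual on $R$ by a vector of norm at most $0.01\Sigma_R(u)^{1/2}$. Hence any $T\subseteq E\cap R$ that carries half of its energy has $h(T)\ge2k_1$.

It remains to say when a target is dropped. Let $R_0,R_1,\dots$ be the successive sets at which a sampling move on it is due. Let $e_j$ be the energies and $q_j$ the multiset sizes. Put $g_j=\Phi(R_j)-\Phi(R_0)$ and $n_j=\sum_{l<j}q_l$. Drop the target at the first $j\ge1$ with
$$n_j\le\eta^{-807}g_j.$$
With this rule, all the multisets in the pass have total size at most $\eta^{-807}k_0$. The pass therefore costs $O(\varepsilon^2d/L)$.

We must check that (12) holds until the target is dropped. Suppose it has not been dropped at $1,\dots,j$. We show by induction that $e_j\ge P^{-233}e_0$. The induction hypothesis and the halving of energy give $j=O(L)$. By (11), $g_1\ge\eta^2k_1/4$.

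Let $1\le l\le l'\le j$ and $e_{l'}\le\eta^4e_{l-1}$. For every $m<l$, the set $R_m\setminus R_{l'}$ was an admissible choice of $T$ at $R_m$. By (11), $q_m\le C\eta^{-6}g_{l'}$, and so
$$n_l\le\eta^{-7}g_{l'}.$$
Since $n_l>\eta^{-807}g_l$, two facts follow. First, $e_l>\eta^4e_{l-1}$. Second, $g_{l'}\ge\eta^{-800}g_l$ whenever $e_{l'}\le\eta^4e_l$.

Starting at index 1, pass repeatedly to the first index up to $j$ at which the energy has fallen by a factor $\eta^4$. By the first fact, each such step leaves more than $\eta^8$ times the energy. By the second, the number $J$ of steps satisfies $\eta^{-800J}\le4d/(\eta^2k_1)$. Hence
$$e_j\ge\eta^{8J+8}e_0\ge\eta^8\{\eta^2k_1/(4d)\}^{1/100}e_0\ge P^{-233}e_0.$$
Since $\Gamma(u^*)\le P^{-300}e_0$, condition (12) holds.

*Step 4: a nearly orthonormal basis over $G$.* Keep $\mathcal W=\mathcal U$, with codimension $k$. Let the $k$ columns of $F$ be an $S_R$-orthonormal basis of the residuals on $R$. Then $\|F\|_G\le1$. Repeat the following three operations.

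a) Replace $F$ by $F-U\hat g(F)$. By (8), $\|U^TS_GF\|\le0.002$. Hence the Gram matrix $D=F^TS_GF$ exceeds the matrix of $\Gamma$ in the basis $F$ by at most $10^{-5}I$.

b) Guess a matrix $\hat D$ with $D\preceq\hat D\preceq1.01D+0.001I$.

c) Replace $F$ by $F(\hat D+I/100)^{-1/2}$, which restores $\|F\|_G\le1$.

To justify b), write $D=\sum_Gf_if_i^T$, where $f_i=N^{-1/2}F^Ta_i$. Batson, Spielman and Srivastava (2012) show that any such sum in $\mathbb R^k$ has nonnegative weights $s_i$, only $O(k)$ of them nonzero, with $D\preceq\sum s_if_if_i^T\preceq1.005D$. Round each nonzero $s_i|f_i|^2$ up to a number $1.001^j/N^2$ with $j\ge0$. There are $O(\log N)$ possible values, so guessing the indices and weights costs $O(k_0L)$.

Let $Q_j$ be the form on the quotient for which $F$ is orthonormal after $j$ repetitions. Then $Q_0=\Sigma_R$ and
$$\Gamma+Q_j/100\preceq Q_{j+1}\preceq1.01\Gamma+Q_j/50.$$
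Stop at the least $J$ with $50^{-J}\le P^{-300}/100$, so that $J=O(L)$. Then $Q_J\succeq P^{-400}\Sigma_R$. By the stopping rule of Step 3, $\Gamma\succeq0.95Q_J$ on a subspace of codimension less than $k_2$.

Perform a) and b) once more, and restrict $F$ to the eigenvectors of $\hat D$ with eigenvalue at least 0.95. The $S_G$-Gram matrix of $[U\ F]$ is now within 0.1 of the identity. Its column space $\mathcal W$ has codimension less than $k_2$. By (7), $\|y\|_R^2\le CP^{400}\|y\|_G^2$ on $\mathcal W$. This step costs $O(k_0L^2)$.

*Step 5: the second pass.* Use this $\mathcal W$ and $\eta=P^{-900}$. Make a tracking move whenever a start exists. Otherwise make a sampling move with target $v^*$ and $q=\lceil h(T)/\eta^4\rceil$. End the pass when a move is due and $\|v^*\|_R^2<\eta^{-4}$. Until then (12) holds, because $\Gamma(v)\le1$.

Let $R_j$ be the set at the $j$th sampling move, and let $m=\lceil4\log_2(1/\eta)\rceil$. Put $R_j=G$ for indices beyond the last move. Then $R_j\setminus R_{j+m}$ is an admissible $T$. By (11) and $h(T)\ge\eta/2$,
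$$\sum_jq_j\le C\eta^{-6}\sum_j\{\Phi(R_{j+m})-\Phi(R_j)\}\le Cmk_2\eta^{-6}.$$
Even at $O(\log d)$ per index, all moves cost at most $dP^{-14000}$.

Deleting now requires an approximation to $u^*$. Let $V_1,\dots,V_m$ be independent random subsets of $G$, each containing $i$ independently with probability $\pi_i=\min(1,100|f_i|^2)$. For a fixed $u$, the sum
$$\sum_{i\in V_l}f_i\,N^{-1/2}a_i^Tu/\pi_i$$
estimates $F^TS_Gu$ without bias and with mean squared error at most $\|u\|_G^2/100$.

Start from the residual of a pure $u$ on $R$. At stage $l=1,\dots,m$, subtract from the current vector $U$ times its value of $\hat g$, and $F$ times its estimate from $V_l$. Write the current vector as $u^*+[U\ F]b$. By (8) and the Gram bound, the root mean square of $|b|$ after a stage is at most one quarter of its previous value plus $0.11\,\Gamma(u)^{1/2}$. Initially $|b|\le1.1\Sigma_R(u)^{1/2}$. Hence the final vector $\tilde u$ satisfies
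$$E\|\tilde u-u^*\|_R^2\le(9\eta)^{-1}E\|\tilde u-u^*\|_G^2\le\eta\,\Sigma_R(u).\tag{13}$$

The procedure guesses the sets $V_l$ once, by including each index of $[N]$ with probability $k_0/N$. It reuses them throughout the pass. With probability $1-\eta$ it deletes an index of $R$ drawn in proportion to $(a_i^T\tilde u)^2$, and otherwise it deletes a uniform index of $R$.

Reusing the sets is justified by (2). In the ideal law, the $V_l$ are the random subsets of $G$ described above. Each deletion is drawn from $E\cap R$ in proportion to $(a_i^Tu^*)^2$, and all choices in the moves are made correctly by a fixed rule. The deletion history is then independent of the $V_l$, so (13) applies at every deletion.

By (10), (13) and purity, the two deletion laws have expected total variation distance $O(\sqrt\eta)$. Their likelihood ratio is at most $N/\eta$, so their divergence is at most $1+\log(N/\eta)$ times that distance. All deletions contribute $O(N\sqrt\eta\log d)$ to the divergence. The sets $V_l$ have expected size $O(k_0)$ and contribute $O(k_0L^2)$. The pass therefore costs $O(\varepsilon^2d/L)$.

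*Step 6: the last approximation.* Since $v-v^*\in\mathcal W$ has $G$-norm at most 1, we now have $\|v\|_R\le2P^{1800}$. Return to $\mathcal W=\mathcal U$, and draw $u$ uniformly from the $\Sigma_R$-ball of radius $3P^{1800}$ in the quotient. The event $\Sigma_R(u-v)\le1$ costs $O(k_0L)$. Let $v_1$ be the vector $\tilde u$ in (9). Then $\|v-v_1\|_G\le5$, and (7) gives $\|v-v_1\|_R\le13$. $\square$

## 5. PROOF OF THE REWEIGHTING THEOREM

Start with uniform $\mu$, and let $\alpha=\mu(I)\ge1/2$ be the current clean share. Suppose that
$$\mu\{|z_i^Tv|>d\sigma\}>1/L\quad\text{and}\quad\max_i\mu_i\le\varepsilon^2e^{-L}/d.\tag{14}$$
We construct a *round* with the following outcome. For some $g\ge c\varepsilon^3$, at cost $Cgd/L$, it produces a distribution $\mu'$ with
$$\mu'(I)\ge\alpha+g,\qquad \mu'\le\exp(L^C)\mu.\tag{15}$$

This proves Theorem 2. The gains sum to at most 1, so there are $O(\varepsilon^{-3})$ rounds, with total cost $O(d/L)$. No weight exceeds $\exp(L^C)/n$, so the second condition in (14) always holds when $A$ is large. The procedure guesses when the first condition fails and then stops. It also guesses which of the cases below applies in each round.

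**Scaling.** This step is a leverage reduction in the manner of Cohen et al. (2015). Let $S=\sum\mu_iz_iz_i^T$. While some $z_i^TS^{-1}z_i$ exceeds $8Ld$, halve a working copy of that $z_i$ and recompute $S$.

Once a vector has been halved, its value of $z_i^TS^{-1}z_i$ stays above $2Ld$. These values have $\mu$-mean $d$, so the halved vectors have mass at most $1/(2L)$. The others include $d$ vectors with weights at least $1/(4n)$. Thus $S\succeq2^{-B^C}I$ throughout, and the process ends in $B^C$ steps.

Put $a_i=S^{-1/2}z_i$ for the working copies, and transform $v$ accordingly. Then $E_\mu aa^T=I$ and $|a_i|^2\le8Ld$. Let $E$ consist of the indices with the largest $|a_i^Tv|$, taken until $\varepsilon^2\le\mu(E)\le2\varepsilon^2$. By (14), $v$ can be rescaled for this round so that
$$|a^Tv|\ge1\text{ on }E,\qquad |a^Tv|\le1\text{ off }E,\qquad |a^Tv|\le1/d\text{ on }I.$$

**Subsamples.** Draw $N$ indices from $\mu$, where $dL^3\le N\le d/\varepsilon^2$. Within a subsample, $E$ and $G$ denote the draws in $E$ and outside $E$. Thus $\|v\|_G\le1$. By (14), $G$ has at least $d$ distinct indices except with probability $O(e^{-L})$, and then $S_G$ is nonsingular.

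For independent symmetric matrices, $E\,\mathrm{tr}\exp\sum X_i\le\mathrm{tr}\exp\sum\log Ee^{X_i}$ (Tropp 2012). With $\theta=N/(8Ld)$, this gives $E\,\mathrm{tr}\exp(-\theta S_{[N]})\le d\exp\{-(1-e^{-1})\theta\}$. Hence the number $k_e$ of eigenvalues of $S_{[N]}$ below $1/2$ has mean at most $de^{-L}$.

Let $O=\{i\in I:a_i^TS_G^{-1}a_i>N\}$, with $O=I$ if $S_G$ is singular. These are the clean cases that the subsample represents poorly. Then
$$E\mu(O)\le C(\varepsilon^2Ld/N+e^{-L}).\tag{16}$$

To see this, take $N+1$ draws. By exchangeability, it suffices to count the draws in $G$ whose leverage within $G$ exceeds $1/2$. In the full subsample, each leverage is at most $16Ld/N$ plus a term from the small eigenvalues, and these terms sum to $k_e$. So $O(k_e)$ leverages exceed $1/4$. Deleting $E$ raises the other leverages by a total equal to the sum of the deleted ones. The count is therefore $O(k_e+|E|Ld/N)$, which proves (16).

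The next lemma turns an approximation on a subsample into a gain.

**Lemma 3.** Suppose $R\supseteq G$ and $v_1$ are known, $S_G$ is nonsingular, and $\|v-v_1\|_R\le13$. For $\alpha'\ge1/2$, put
$$\chi=1_{I\setminus O}+\tfrac1{10}1_E-\alpha'.$$
If a known distribution $\nu$ has $E_\nu\chi\ge\varepsilon^3/200$, then at cost $O(\varepsilon^4d)$ one obtains $\mu'\le\exp(L^C)\nu$ with $\mu'(I)\ge\alpha'$.

**Proof.** Use the coordinates $a'=S_R^{-1/2}a$ and $w=S_R^{1/2}(v-v_1)$, so that $|w|\le13$. Condition $\nu$ on $|a'|^2\le N$. This keeps $I\setminus O$, which has mass at least 0.4, and discards only points with $\chi<0$. So the hypothesis on $\chi$ persists.

Let $\lambda_j$ be the eigenvalues of $E_\nu a'a'^T$ above $\varepsilon^{-7}$, and let $\Pi$ project onto their eigenspace. Draw $w_0$ uniformly from the ball of radius 14 in that space. The event $E_\nu\{a'^T(\Pi w-w_0)\}^2\le1$ costs
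$$\sum_j\log(14\sqrt{\lambda_j})\le\varepsilon^6\sum_j\lambda_j\le\varepsilon^4d.$$
On this event, $t=a^Tv$ is a known function plus $a'^T(w-w_0)$. Moreover $|w-w_0|\le14$ and $E_\nu\{a'^T(w-w_0)\}^2\le C\varepsilon^{-7}$.

Apply Lemma 1 with $M=\varepsilon^{-20}$. The piece has mean $\nu$, and $\chi$ is bounded. By Markov's inequality, with probability at least $c\varepsilon^3$ the piece meets all the conditions of that lemma and has $E'\chi\ge\varepsilon^3/400$.

Such a piece has $\nu'(I)\ge0.4$, and $|t|\le1/d$ on $I$. By (3), $s\le200/M$. Let $\mu'$ be $\nu'$ conditioned on $|t_1|\le1/2$. This removes all but mass $4s^2$ of $E$ and at most mass $16s^2$ of $I$. Hence
$$\mu'(I)\ge\frac{\alpha'-\nu'(E)/10+\varepsilon^3/400-16s^2}{1-\nu'(E)+4s^2}\ge\alpha'.\qquad\square$$

The round now depends on whether
$$\mu(E\cap\{|a^Tu|\ge1\})\le|u|^2/L+\varepsilon^3\quad\text{for every }u.\tag{17}$$

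**Case 1: (17) holds.** Here the largest outliers dominate few directions, and Lemma 2 will apply. Draw a subsample with $N=\lceil dL^3\rceil$. We first transfer (17) to it by a PAC-Bayes margin argument (Langford and Shawe-Taylor 2002).

Let $\pi(y)=\mu(E\cap\{|a^Ty|\ge1/2\})$, and let $n(y)$ count the draws in that event. Then $E\exp\{n(y)-2N\pi(y)\}\le1$. Put $\tau^2=1/(8dL^2)$. With probability at least 0.99, the average of this exponential over $y\sim N(0,\tau^2I)$ is at most 100. The variational formula for divergence then gives, for every $u$,
$$E_{y\sim N(u,\tau^2I)}\{n(y)-2N\pi(y)\}\le|u|^2/(2\tau^2)+5.$$
Each $a_i^T(y-u)$ has variance at most $1/L$. Applying (17) to $4u$, we obtain
$$N^{-1}\#\{i\in E:|a_i^Tu|\ge1\}\le C(|u|^2/L+\varepsilon^3).$$

Apply this to $2^ju$ for $0\le j\le O(\log L)$ and sum with weights $4^{-j}$. The result bounds $N^{-1}\sum_E\min\{(a_i^Tu)^2,1\}$. Averaging over $u\sim N(0,Y)$ shows that every $Y\succeq0$ satisfies
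$$N^{-1}\sum_{i\in E}\min(a_i^TYa_i,1)-\lambda\,\mathrm{tr}\,Y\le C\varepsilon^3,\qquad \lambda=C(\log L)/L.$$

By semidefinite duality, the supremum of the left side equals the minimum of $N^{-1}\sum_Ey_i$ over $y\in[0,1]^E$ subject to
$$N^{-1}\sum_E(1-y_i)a_ia_i^T\preceq\lambda I.$$
For a minimizer, the set $D=\{i:y_i\ge1/2\}$ has $|D|\le C\varepsilon^3N$ and $S_{E\setminus D}\preceq2\lambda I$. Guess $D$, at cost $O(\varepsilon^3N\log L)$.

Let $\mathcal U$ be the intersection of two spectral subspaces: that of $S_{[N]}$ for eigenvalues at least $1/2$, and that of $S_D$ for eigenvalues at most $10^{-8}/4$. On $\mathcal U$ we have $\|u\|_E\le10^{-4}\|u\|_{[N]}$. Its codimension is at most $k_e+C\varepsilon^3Ld$.

With probability at least $1/2$, the subsample therefore meets all the hypotheses of Lemma 2 and, by (16), has $\mu(O)\le\varepsilon^2/40$. The ratio of norms in the operation count of that lemma is at most $2^{B^C}$. Apply Lemma 2, and then Lemma 3 with $\nu=\mu$ and $\alpha'=\alpha+\varepsilon^2/20$. This gives (15) with $g=\varepsilon^2/20$ at cost $O(\varepsilon^2d/L)$.

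**Case 2: (17) fails for some $u$.** Here we find a region in which $E$ has a far larger share than $\varepsilon^2$. Either leaving that region or cleaning it gives the gain.

Put $t=a^Tu$, so that $E_\mu t^2=|u|^2\le2\varepsilon^2L\le1$. Apply Lemma 1 to $\mu$ and $t$, with $M=\varepsilon^{-20}$. Its conditions fail for a proportion at most $3/M$ of the pieces. On the other pieces, (3) gives
$$s^2+E't_1^2\le C(E't^2+M^{-2}).$$

Let $\kappa=c/L^2$, with $c$ small. If $\nu'(E)<2\kappa$, put $H=\{|t_1|\ge1/2\}$. Then $\nu'(H)\le4E't_1^2$. Also, by (3) and the Cauchy–Schwarz inequality,
$$\nu'(E\cap\{|t_2|\ge1/2\})\le C\sqrt\kappa\,s^2+4M^{-2}.$$
Consequently,
$$\nu'(E\cap\{|t|\ge1\})-E't^2/L\le\nu'(E\cap H)-\kappa\nu'(H)+CM^{-2}.$$
If $\nu'(E)\ge2\kappa$, let $H$ be the whole space. The left side is then at most $2\{\nu'(E\cap H)-\kappa\nu'(H)\}$. Take $H$ to be empty on the failed pieces and whenever the quantity in braces is negative.

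Consider the joint law in which the piece is drawn first and the output of Lemma 1 is then conditioned on success. The procedure can guess among the three forms of $H$. So it realizes every event of this law with at least $e^{-d/M}/3$ times its probability. Under this law, the failure of (17) gives
$$E\{\nu'(E\cap H)-\kappa\nu'(H)\}\ge\varepsilon^3/3.\tag{18}$$

Suppose first that $E\{\nu'(I\setminus H)-\alpha\nu'(H^c)\}\ge\varepsilon^3/90$. With probability at least $\varepsilon^3/180$, the quantity in braces is at least $\varepsilon^3/180$. Conditioning $\nu'$ on $H^c$ then gives (15) with $g=\varepsilon^3/180$, at cost $d/M+O(\log L)$.

Otherwise, since $E\nu'(I)=\alpha$,
$$E\{\nu'(I\cap H)-\alpha\nu'(H)\}>-\varepsilon^3/90.\tag{19}$$
Draw an independent subsample with $N=\lceil dL^4/\varepsilon\rceil$. With probability at least $1/2$, it has $\mu(O)\le\varepsilon^3/90$ and $O(\varepsilon^2N)$ draws in $E$. Guess these draws, at cost $O(\varepsilon dL^4\log L)$. Take $R=G$ and $v_1=0$.

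Put $\alpha'=\alpha+\kappa/10$. By (18) and (19), $E\int_H\chi\,d\nu'\ge\varepsilon^3/90$. So $\int_H\chi\,d\nu'\ge\varepsilon^3/180$ with probability at least $c\varepsilon^3$. On that event, apply Lemma 3 to $\nu'$ conditioned on $H$. This gives (15) with $g=\kappa/10$, and the total cost is $O(d/L^3)=O(gd/L)$.

Every case gives the required round, and Theorem 2 is proved. $\square$

## 6. CONCLUDING REMARKS

Equivariance and maximal breakdown together do not force a cost exponential in $p$, provided that $n$ exceeds a threshold of size $p^{1+o(1)}$. No moment, distributional or conditioning assumption is placed on the clean predictors. In coding terms, the exact fit property corrects up to $\lfloor(n-p)/2\rfloor$ errors in any rational maximum distance separable code of such a length and dimension.

The selection rule of Olive and Hawkins (2011) can be added. Multiply the criterion of every attractor except full OLS by a constant $a>1$. The proof of Theorem 1 is unchanged, and the estimator equals OLS whenever the criterion of OLS is less than $a$ times the LMS minimum.

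The result is a complexity theorem and not a practical method. Its constants are enormous, and the bound on the contaminated estimate depends on the clean design. The argument does not cover $n$ proportional to $p$, because Lemma 2 needs $L\ge\log\log d$. It remains open whether $n/p\to\infty$ is enough for time $2^{o(p)}$.
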